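# Penalized mean square estimation of the coefficients of diffusion processes: a proof without chaining or coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one-dimensional diffusion is observed at $n+1$ equally spaced times. Comte, Genon-Catalot and Rozenholc proved oracle inequalities for penalized least squares estimators of its drift and of its diffusion coefficient. We give one short proof of both inequalities. After a truncation, the noise is controlled by a Gaussian integral, and the design by counting the observations in small intervals. The constants in the penalties are universal and explicit, and the restriction on the largest dimension is weakened.

## 1. Introduction

We are concerned with the nonparametric estimation of $b$ and $\sigma^2$ in the equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge 0, \tag{1}$$

where the Brownian motion $(W_t)$ is independent of $X_0$. The process is stationary and the data are $X_{k\Delta}$, $1\le k\le n+1$, with $\Delta=\Delta_n\to0$ and $n\Delta\to\infty$.

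Hoffmann [14] found the minimax rates for this problem, together with adaptive estimators that reach them up to logarithmic factors. Comte, Genon-Catalot and Rozenholc [8] removed these factors by penalized least squares. Their main results, Theorems 1 and 2 of [8], are oracle inequalities for $b$ and for $\sigma^2$. Our purpose is to prove both theorems by simpler means.

The argument in [8] has three substantial parts. The empirical and theoretical norms are compared through Berbee's coupling and the Gram matrix estimates of Baraud *et al.* [2]. The noise in the drift problem is bounded by the $\mathbb L^2$ chaining of Baraud *et al.* [3]. The diffusion coefficient needs a separate Bernstein inequality, based on the growth of the Burkholder–Davis–Gundy constants, followed by an $\mathbb L^2$–$\mathbb L^\infty$ chaining as in Barron *et al.* [4].

The method has since been extended, for instance to non-stationary continuous observations by Löcherbach *et al.* [21] and to non-compact sets by Comte and Genon-Catalot [7]. Recent work still obtains the penalty from chaining (Ella-Mintsa [11]) or from Talagrand's inequality (Ella-Mintsa [12]). We know of no earlier proof of the two theorems that avoids both of these tools.

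Here we truncate the standardized noise at height $\Delta^{-1/2}$. This level is high enough for the discarded part to be absorbed in the discretization error, which is already present in the theorems. It is also low enough for the number of visits to an interval, weighted by the squared noise, to obey a Chernoff bound of the same order as the unweighted number. These scalar counts bound the quadratic variation of the noise simultaneously for all functions in the models. One Gaussian integral then replaces both chaining arguments. The two estimation problems differ only in a computation of three moments.

The individual devices are known. The supermartingale in Lemma 3 is of the type studied by Bercu and Touati [5] and Delyon [10]. Integrating it against a Gaussian law is the method of mixtures; see de la Peña *et al.* [9], Abbasi-Yadkori *et al.* [1] and, for quadratic forms, Hsu *et al.* [15]. The visits are counted by the spectral method of Lezaud [20] and León and Perron [19], with a Cauchy–Schwarz step that appears in Kachaiev [17]. Comparing norms through oscillations is classical in sampling theory; see Gröchenig [13]. Our contribution is to combine these devices by means of the truncation, and we prove each of them in the form needed. Beyond standard stochastic calculus, we use only that the diffusion is reversible and, as in [8], geometrically $\beta$-mixing.

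Section 2 sets out the model and the spaces. The theorems are stated in Sections 3 and 4 and proved together in Section 5. The counting lemma is proved in Section 6.

## 2. Framework and assumptions

### 2.1. Model assumptions

Our assumptions on (1) are those of [8].

**Assumption 1.** The drift $b$ is $C^1$ with at most linear growth, and $b'$ has at most polynomial growth. For some $c_0>0$ and $d\ge0$, one has $\operatorname{sgn}(x)b(x)\le-c_0|x|^d$ whenever $|x|$ is large enough.

**Assumption 2.** (i) $\sigma$ is Hölder continuous with exponent $1/2$, and $0<\sigma_0^2\le\sigma^2\le\sigma_1^2$ for some constants $\sigma_0,\sigma_1$.

(ii) $\sigma$ is $C^2$, and $\sigma',\sigma''$ have at most polynomial growth.

Assumptions 1 and 2(i) give a unique strong solution of (1). Its invariant law is the normalized speed measure, with density $\pi(x)\propto\sigma^{-2}(x)\exp(2\int_0^xb/\sigma^2)$.

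**Assumption 3.** The law of $X_0$ is $\pi$.

Let $(P_t)$ be the transition semigroup. We write $\pi(u)=\int u\,d\pi$, and $\langle\cdot,\cdot\rangle_\pi$, $\|\cdot\|_\pi$ for the inner product and norm of $\mathbb L^2(\pi)$. The letters $K,K',K'',c$ denote positive constants that are independent of $n$ and may change from line to line.

We use two classical facts. First, a regular one-dimensional diffusion has a symmetric transition density with respect to its speed measure (Itô and McKean [16], Section 4.11). Thus $P_t$ is self-adjoint on $\mathbb L^2(\pi)$. Second, under Assumptions 1, 2(i) and 3, there is $\theta>0$ such that

$$\int\|P_t(x,\cdot)-\pi\|_{\rm TV}\,\pi(x)\,dx\le Ke^{-\theta t},\qquad t\ge0 \tag{2}$$

(Veretennikov [24]; Pardoux and Veretennikov [22]).

Estimation takes place on $A=[0,1]$, where $0<\pi_0\le\pi(x)\le\pi_1$ by continuity. The norm of $\mathbb L^2(A,dx)$ is $\|\cdot\|$. We set $b_A=b\mathbf 1_A$, $\sigma_A^2=\sigma^2\mathbf 1_A$ and

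$$\|t\|_n^2=\frac1n\sum_{k=1}^nt^2(X_{k\Delta}).$$

### 2.2. Piecewise polynomial spaces

For $m=(p,r)$, let $S_m$ consist of the functions that vanish outside $A$ and are polynomials of degree at most $r$ on each of the $2^p$ dyadic subintervals of $A$. Its dimension is $D_m=2^p(r+1)$. Given $r_{\max}$ and $N_n\le n$, the collection [DP] is indexed by

$$\mathcal M_n=\{(p,r):\ p\ge0,\ 0\le r\le r_{\max},\ 2^p(r_{\max}+1)\le N_n\},$$

which is assumed non-empty.

When $A$ is cut into intervals, called *cells*, we denote by $\omega_t$ the step function whose value on each cell is the oscillation $\sup t-\inf t$ over the interior of that cell. Only two properties of the collection will be used.

- **(C1)** For every integer $D\ge0$, at most $D$ models have dimension $D$.
- **(C2)** The models lie in one linear space $\mathcal S_n$ of bounded $A$-supported functions. For every $\eta>0$ there is $L$, independent of $n$, such that $A$ can be cut into at most $LN_n$ cells of equal length with $\|\omega_t\|\le\eta\|t\|$ for all $t\in\mathcal S_n$.

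For [DP], (C1) holds because $D_m$ and $r\in\{0,\dots,D_m-1\}$ determine $p$. For (C2), take $\mathcal S_n=S_{(p,r_{\max})}$ with $p$ maximal. By finite dimensionality, polynomials $q$ of degree at most $r_{\max}$ satisfy $\sup_{[0,1]}|q'|\le K\|q\|$. Hence $\|\omega_q\|\le K\|q\|/L$ when $[0,1]$ is cut into $L$ equal cells. Rescale this inequality to each dyadic interval and add the squares. This gives $\|\omega_t\|\le K\|t\|/L$ on $\mathcal S_n$, with $L2^p\le LN_n$ cells.

### 2.3. Other spaces

The two other collections discussed in [8] have at most one model per dimension. They also satisfy (C2) when their dimensions are bounded by $N_n$.

For the trigonometric spaces [T], take $LN_n$ cells. The Cauchy–Schwarz inequality on each cell and Parseval's identity give $\|\omega_t\|\le\|t'\|/(LN_n)\le4\|t\|/L$.

For the spaces [W] generated by continuous, compactly supported wavelets on $A$ (Cohen *et al.* [6]), the largest space has an orthonormal basis of $2^p$ functions of the form $2^{p/2}\phi(2^px-j)$. Here $\phi$ ranges over a fixed finite set, with a common modulus of continuity $\varpi$. Each dyadic interval of length $2^{-p}$ meets a bounded number of supports, and conversely. With $L2^p$ cells, the Cauchy–Schwarz inequality therefore gives $\|\omega_t\|\le K\varpi(1/L)\|t\|$. The Haar system is a case of [DP].

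## 3. Drift estimation

Put

$$Y_{k\Delta}=\frac{X_{(k+1)\Delta}-X_{k\Delta}}{\Delta},\qquad \gamma_n(t)=\frac1n\sum_{k=1}^n[Y_{k\Delta}-t(X_{k\Delta})]^2.$$

Let $\hat b_m$ minimize $\gamma_n$ over $S_m$, and let $\hat m$ minimize $\gamma_n(\hat b_m)+\mathrm{pen}(m)$ over $\mathcal M_n$. The orthogonal projection of $b_A$ on $S_m$ in $\mathbb L^2(A,dx)$ is denoted by $b_m$.

**Theorem 1.** *Let Assumptions 1, 2(i) and 3 hold. Take the collection* [DP], *or any collection satisfying* (C1)–(C2), *and suppose that*

$$\Delta\to0,\qquad N_n=o(n\Delta/\ln n). \tag{3}$$

*If $\mathrm{pen}(m)\ge\kappa\sigma_1^2D_m/(n\Delta)$ with $\kappa=2^{11}$, then*

$$\mathbb E\|\hat b_{\hat m}-b_A\|_n^2\le\inf_{m\in\mathcal M_n}\big(34\pi_1\|b_m-b_A\|^2+8\,\mathrm{pen}(m)\big)+K'\Delta+\frac{K''}{n\Delta}.$$

This contains Theorem 1 of [8], which requires $N_n=o(n\Delta/\ln^2n)$ for [DP] and [W], and $N_n=o((n\Delta)^{1/2}/\ln n)$ for [T]. The adaptive rates over Besov balls follow as in [8]. We have not tried to make $\kappa$ small, and its value is not meant for numerical use.

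## 4. Estimation of the diffusion coefficient

Define $\hat\sigma_m^2$, $\hat m$ and $\sigma_m^2$ as in Section 3, with $\sigma_A^2$ in place of $b_A$, with a penalty $\widetilde{\mathrm{pen}}$, and with $Y_{k\Delta}$ replaced by

$$U_{k\Delta}=\frac{(X_{(k+1)\Delta}-X_{k\Delta})^2}{\Delta}.$$

**Theorem 2.** *Let Assumptions 1–3 and condition* (3) *hold, the collection being as in Theorem 1. If $\widetilde{\mathrm{pen}}(m)\ge\tilde\kappa\sigma_1^4D_m/n$ with $\tilde\kappa=2^{12}$, then*

$$\mathbb E\|\hat\sigma^2_{\hat m}-\sigma^2_A\|_n^2\le\inf_{m\in\mathcal M_n}\big(34\pi_1\|\sigma^2_m-\sigma^2_A\|^2+8\,\widetilde{\mathrm{pen}}(m)\big)+K'\Delta^2+\frac{K''}{n}.$$

Theorem 2 of [8] assumes $N_n\le n\Delta/\ln^2n$ and is therefore a special case.

## 5. Proofs

### 5.1. A common regression model

We treat both problems at once with the following notation.

| | $f$ | $T_k$ | $\tau^2$ |
|---|---|---|---|
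| Theorem 1 | $b_A$ | $Y_{k\Delta}\mathbf 1_A(X_{k\Delta})$ | $2\sigma_1^2/\Delta$ |
| Theorem 2 | $\sigma_A^2$ | $U_{k\Delta}\mathbf 1_A(X_{k\Delta})$ | $4\sigma_1^4$ |

Write $\hat f$ for the selected estimator, $f_m$ for the projection of $f$ on $S_m$, and $\mathrm{pen}$ for either penalty. In both cases $\mathrm{pen}(m)\ge2^{10}\tau^2D_m/n$.

We identify a function $t$ with the vector $(t(X_{k\Delta}))_{k\le n}$ and put $\langle u,v\rangle_n=n^{-1}\sum_ku_kv_k$. Since the models are $A$-supported, the contrast equals $\|T-t\|_n^2$ up to a term free of $t$. Both theorems follow if, for every $m\in\mathcal M_n$,

$$\mathbb E\|\hat f-f\|_n^2\le34\pi_1\|f_m-f\|^2+8\,\mathrm{pen}(m)+K\tau^2\Big(\Delta^2+\frac1n\Big). \tag{4}$$

The vector $\hat f$ is an orthogonal projection of $T$, so the risk is at most $2\mathbb ET_1^2+2\|f\|_\pi^2<\infty$. Finitely many values of $n$ can thus be absorbed in $K$. From now on $n$ is large, and in particular $1/n\le\Delta\le1$.

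Let $\mathbb E_k$ denote conditional expectation given $(X_s,\ s\le k\Delta)$.

**Lemma 1.** *For $\Delta$ small enough, almost surely,*

$$|\mathbb E_kT_k-f(X_{k\Delta})|\le K\tau\Delta,\qquad\mathbb E_kT_k^2\le\tau^2,\qquad\mathbb E_kT_k^6\le K\tau^6.$$

**Proof.** The left-hand sides vanish when $X_{k\Delta}\notin A$. By the Markov property, it suffices to study $Y_0$ and $U_0$ for the diffusion started at $x\in A$. Let $|\cdot|_q$ be the $\mathbb L^q$ norm under this law. All estimates below are uniform in $x\in A$ and $s\le1$.

The coefficients have linear growth, so $|X_s|_q=O(1)$ for every $q$ (Karatzas and Shreve [18], Problem 5.3.15). Write $X_s-x=B_s+M_s$, where

$$B_s=\int_0^sb(X_v)\,dv,\qquad M_s=\int_0^s\sigma(X_v)\,dW_v.$$

Then $|B_s|_q=O(s)$ and $|M_s|_q=O(s^{1/2})$. By Itô's formula,

$$\mathbb EM_s^2\le\sigma_1^2s,\qquad\mathbb EM_s^4\le6\sigma_1^2\int_0^s\mathbb EM_v^2\,dv\le3\sigma_1^4s^2.$$

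The mean value theorem and the polynomial growth of $b'$ give $|b(X_s)-b(x)|_2=O(s^{1/2})$. Hence $|B_\Delta-\Delta b(x)|_2=O(\Delta^{3/2})$.

For $Y_0=(B_\Delta+M_\Delta)/\Delta$, these bounds yield what is required:

$$\mathbb EY_0=b(x)+O(\Delta^{1/2}),\qquad\Delta\,\mathbb EY_0^2\le\sigma_1^2+o(1),\qquad\mathbb EY_0^6=O(\Delta^{-3}).$$

For $U_0=(B_\Delta+M_\Delta)^2/\Delta$, they yield $\mathbb EU_0^2\le3\sigma_1^4+o(1)$ and $\mathbb EU_0^6=O(1)$. Under Assumption 2(ii), Itô's formula gives $\mathbb E\sigma^2(X_s)=\sigma^2(x)+O(s)$. Therefore

$$\Delta\,\mathbb EU_0=\int_0^\Delta\mathbb E\sigma^2(X_s)\,ds+2\mathbb E[(B_\Delta-\Delta b(x))M_\Delta]+\mathbb EB_\Delta^2=\Delta\sigma^2(x)+O(\Delta^2).\qquad\square$$

We now truncate. This is only a step in the analysis, and the estimators are unchanged. Set

$$\bar T_k=T_k\mathbf 1_{\{\Delta T_k^2\le\tau^2\}},\qquad\varepsilon_k=\frac{\bar T_k-\mathbb E_k\bar T_k}{\tau},$$

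and define $R_k$ by $T_k=f(X_{k\Delta})+\tau\varepsilon_k+R_k$. The variable $\varepsilon_k$ depends only on the path up to time $(k+1)\Delta$, and

$$\mathbb E_k\varepsilon_k=0,\qquad\mathbb E_k\varepsilon_k^2\le1,\qquad\varepsilon_k^2\le4/\Delta. \tag{5}$$

The residual $R_k$ has conditional mean $\mathbb E_kT_k-f(X_{k\Delta})$ and the same conditional variance as $T_k-\bar T_k$. Since $(T_k-\bar T_k)^2\le\Delta^2T_k^6/\tau^4$, Lemma 1 gives

$$\mathbb E\|R\|_n^2\le K\tau^2\Delta^2. \tag{6}$$

### 5.2. Control of the noise

The next lemma is proved in Section 6.

**Lemma 2.** *For $n$ large enough, there is an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\le n^{-2}$ on which, for all $t\in\mathcal S_n$,*

$$\|t\|_\pi^2\le4\|t\|_n^2,\qquad\frac1n\sum_{k=1}^n(1+\varepsilon_k^2)\,t^2(X_{k\Delta})\le16\|t\|_\pi^2. \tag{7}$$

For a linear space $S\subset\mathcal S_n$, let

$$\chi(S)=\sup\{\langle\varepsilon,t\rangle_n:\ t\in S,\ \|t\|_n\le1\}.$$

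This is the empirical norm of the projection of $\varepsilon$ on $S$.

**Lemma 3.** *For every deterministic finite-dimensional subspace $S$ of $\mathcal S_n$,*

$$\mathbb E\big[\mathbf 1_{\Omega_n}\exp\big(n\chi^2(S)/256\big)\big]\le2^{\dim(S)/2}.$$

**Proof.** For real $x$, we have $(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4\ge1$, and both factors are positive. Together with $1+y\le e^y$, this gives

$$e^{x-x^2/2}\le(1-x+x^2/2)^{-1}\le1+x+x^2/2.$$

Fix $t\in S$ and take $x=\varepsilon_kt(X_{k\Delta})$. By (5), $\mathbb E_ke^{x-x^2/2}\le\exp(t^2(X_{k\Delta})/2)$. Successive conditioning then yields

$$\mathbb E\exp\sum_{k=1}^n\Big(\varepsilon_kt(X_{k\Delta})-\frac12(1+\varepsilon_k^2)\,t^2(X_{k\Delta})\Big)\le1. \tag{8}$$

Let $\psi_1,\dots,\psi_D$ be an $\mathbb L^2(\pi)$-orthonormal basis of $S$, and put $Z_j=n^{-1/2}\sum_k\varepsilon_k\psi_j(X_{k\Delta})$. Apply (8) to $t=n^{-1/2}\sum_ja_j\psi_j$. By the second inequality in (7),

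$$\mathbb E[\mathbf 1_{\Omega_n}e^{a\cdot Z}]\le e^{8|a|^2}\qquad\text{for all }a\in\mathbb R^D.$$

Integrating in $a$ against the law $\mathcal N(0,I_D/32)$, we get

$$\mathbb E[\mathbf 1_{\Omega_n}e^{|Z|^2/64}]\le2^{D/2}.$$

Finally, $\langle\varepsilon,t\rangle_n\le n^{-1/2}|Z|\,\|t\|_\pi$ for $t\in S$. By the first inequality in (7), $n\chi^2(S)\le4|Z|^2$ on $\Omega_n$. $\square$

### 5.3. Proof of Theorems 1 and 2

Fix $m\in\mathcal M_n$ and define

$$\chi_{m'}=\chi(S_m+S_{m'}),\qquad\Xi=\max_{m'\in\mathcal M_n}\Big(\frac{n\chi_{m'}^2}{256}-D_m-D_{m'}\Big)_+.$$

On $\Omega_n$ we use $x_+\le e^x$, Lemma 3 and (C1). On $\Omega_n^c$ we use $\Xi\le n\|\varepsilon\|_n^2/256\le n^2$, which follows from (5) and $\Delta\ge1/n$. Thus

$$\mathbb E\,\Xi\le\sum_{D\ge1}D(\sqrt2/e)^D+n^2\,\mathbb P(\Omega_n^c)\le4. \tag{9}$$

Let $u=\hat f-f_m$, an element of $S_m+S_{\hat m}$. Expanding the inequality $\|T-\hat f\|_n^2+\mathrm{pen}(\hat m)\le\|T-f_m\|_n^2+\mathrm{pen}(m)$ gives

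$$\begin{aligned}\|u\|_n^2&\le2\langle f-f_m+R+\tau\varepsilon,\,u\rangle_n+\mathrm{pen}(m)-\mathrm{pen}(\hat m)\\&\le2\|u\|_n\big(\|f-f_m+R\|_n+\tau\chi_{\hat m}\big)+\mathrm{pen}(m)-\mathrm{pen}(\hat m).\end{aligned}$$

Since $2x(y+z)\le x^2/2+4y^2+4z^2$, it follows that

$$\|u\|_n^2\le8\|f-f_m+R\|_n^2+8\tau^2\chi_{\hat m}^2+2\,\mathrm{pen}(m)-2\,\mathrm{pen}(\hat m).$$

By the definition of $\Xi$ and the lower bound on the penalty,

$$8\tau^2\chi_{\hat m}^2\le2^{11}\tau^2\Xi/n+2\,\mathrm{pen}(m)+2\,\mathrm{pen}(\hat m).$$

The terms in $\mathrm{pen}(\hat m)$ cancel. As $\|\hat f-f\|_n^2\le2\|u\|_n^2+2\|f-f_m\|_n^2$, we obtain

$$\|\hat f-f\|_n^2\le34\|f-f_m\|_n^2+8\,\mathrm{pen}(m)+32\|R\|_n^2+2^{12}\tau^2\Xi/n.$$

By stationarity, $\mathbb E\|f-f_m\|_n^2\le\pi_1\|f-f_m\|^2$. Taking expectations and using (6) and (9) proves (4), and hence both theorems. $\square$

## 6. Proof of Lemma 2

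Take the cells given by (C2) for $\eta=\frac14(\pi_0/\pi_1)^{1/2}$. Then $\|\omega_t\|_\pi\le\frac14\|t\|_\pi$ on $\mathcal S_n$, and every cell $J$ has $\pi(J)\ge\pi_0/(LN_n)$. We discard the null event that an observation is an endpoint of a cell. Define

$$\hat\pi(J)=\frac1n\sum_{k=1}^n\mathbf 1_J(X_{k\Delta}),\qquad\check\pi(J)=\frac1n\sum_{k=1}^n\varepsilon_k^2\,\mathbf 1_J(X_{k\Delta}).$$

Let $\Omega_n$ be the event that, for every cell $J$,

$$\hat\pi(J)\ge\tfrac12\pi(J),\qquad\hat\pi(J)\le2\pi(J),\qquad\check\pi(J)\le2\hat\pi(J)+2\pi(J). \tag{10}$$

*From counts to norms.* For $t\in\mathcal S_n$, let $\underline t$ and $\overline t$ be the step functions given by the infimum and the supremum of $|t|$ inside each cell. Both differ from $|t|$ by at most $\omega_t$. Hence $\|\underline t\|_\pi\ge\frac34\|t\|_\pi$ and $\|\overline t\|_\pi\le\frac54\|t\|_\pi$. On $\Omega_n$ we have $\hat\pi(J)\ge\frac12\pi(J)$ and $\hat\pi(J)+\check\pi(J)\le8\pi(J)$, so

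$$\|t\|_n^2\ge\tfrac12\|\underline t\|_\pi^2\ge\tfrac14\|t\|_\pi^2,\qquad\frac1n\sum_{k=1}^n(1+\varepsilon_k^2)\,t^2(X_{k\Delta})\le8\|\overline t\|_\pi^2\le16\|t\|_\pi^2.$$

This is (7). It remains to bound the probability that (10) fails for a given cell $J$.

*The weighted count.* Apply $e^x\le1+2x$, valid on $[0,1]$, to $x=\Delta\varepsilon_k^2\mathbf 1_J(X_{k\Delta})/4$. By (5), $\mathbb E_ke^x\le\exp(\Delta\mathbf 1_J(X_{k\Delta})/2)$. Successive conditioning gives

$$\mathbb E\exp\Big(\frac{n\Delta}4\big(\check\pi(J)-2\hat\pi(J)\big)\Big)\le1.$$

By Markov's inequality, the third condition in (10) fails with probability at most $e^{-n\Delta\pi(J)/2}$.

*The unweighted count.* We first recall why reversibility turns (2) into a spectral gap (compare Roberts and Rosenthal [23]). Let $u$ be bounded, with $\pi(u)=0$ and $\|u\|_\pi=1$. The quantity $\|P_tu\|_\pi^2=\langle u,P_{2t}u\rangle_\pi$ is at most $\|P_{2t}u\|_\pi$. By (2), it is also at most $K_u^2e^{-2\theta t}$, where $K_u$ does not depend on $t$. Therefore

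$$\|P_tu\|_\pi^{2^j}\le\|P_{2^jt}u\|_\pi\le K_ue^{-2^j\theta t},$$

and letting $j\to\infty$ gives $\|P_tu\|_\pi\le e^{-\theta t}$. By density, $\|P_tu\|_\pi\le e^{-\theta t}\|u\|_\pi$ for all centred $u\in\mathbb L^2(\pi)$.

Set $Q=P_{\Delta/2}$ and $\delta=1-e^{-\theta\Delta}$. Splitting off the mean of $u$, we obtain

$$\|Qu\|_\pi^2\le(1-\delta)\,\pi(u^2)+\delta\,\pi(u)^2,\qquad u\in\mathbb L^2(\pi). \tag{11}$$

For $s>-1$, define the functions

$$w=\frac{1+s\mathbf 1_J}{1+s\pi(J)},\qquad h=\exp\Big(\frac\delta2\Big(1-\frac1w\Big)\Big).$$

Since $w>0$ and $\pi(w)=1$, the Cauchy–Schwarz inequality gives $\pi(u)^2\le\pi(u^2/w)$. Moreover, $1-\delta+\delta/w\le h^{-2}$. Hence (11) implies $\|Qu\|_\pi\le\|u/h\|_\pi$.

In other words, if $H$ denotes multiplication by $h$, then $QH$ is a contraction of $\mathbb L^2(\pi)$. So is $(QH)(QH)^*=QH^2Q$. By the Markov property and stationarity,

$$\mathbb E\prod_{k=1}^nh^2(X_{k\Delta})=\langle1,(QH^2Q)^n1\rangle_\pi\le1.$$

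Now

$$1-\frac1w=\frac{s+s^2\pi(J)}{1+s}\mathbf 1_J-s\pi(J)\ge s\Big(\frac{\mathbf 1_J}{1+s}-\pi(J)\Big),$$

and therefore

$$\mathbb E\exp\Big(n\delta s\Big(\frac{\hat\pi(J)}{1+s}-\pi(J)\Big)\Big)\le1.$$

Take $s=-1/4$ and then $s=1/2$. By Markov's inequality, the first two conditions in (10) fail with probabilities at most $e^{-n\delta\pi(J)/12}$ and $e^{-n\delta\pi(J)/6}$ respectively.

*Conclusion.* As $\Delta\le1$, we have $\delta\ge(1-e^{-\theta})\Delta$. Summing the three bounds over the cells gives

$$\mathbb P(\Omega_n^c)\le3LN_n\exp(-c\,n\Delta/N_n).$$

By (3) and $N_n\le n$, this is at most $n^{-2}$ for $n$ large enough. $\square$

## References

[1] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24**.

[2] Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* **29** 839–875.

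[3] Baraud, Y., Comte, F. and Viennet, G. (2001). Model selection for (auto-)regression with dependent data. *ESAIM Probab. Statist.* **5** 33–49.

[4] Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

[5] Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

[6] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

[7] Comte, F. and Genon-Catalot, V. (2021). Drift estimation on non compact support for diffusion models. *Stochastic Process. Appl.* **134** 174–207.

[8] Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli* **13** 514–543.

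[9] de la Peña, V.H., Klass, M.J. and Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** 1902–1933.

[10] Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* **14** 752–779.

[11] Ella-Mintsa, E. (2023). Nonparametric estimation of the diffusion coefficient from S.D.E. paths. arXiv:2307.03960.

[12] Ella-Mintsa, E.-M. (2026). Nonparametric estimation of the diffusion coefficient of an ergodic diffusion process on non-compact supports under Osgood's conditions. arXiv:2607.10230.

[13] Gröchenig, K. (1992). Reconstruction algorithms in irregular sampling. *Math. Comp.* **59** 181–194.

[14] Hoffmann, M. (1999). Adaptive estimation in diffusion processes. *Stochastic Process. Appl.* **79** 135–163.

[15] Hsu, D., Kakade, S.M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**, no. 52.

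[16] Itô, K. and McKean, H.P. (1965). *Diffusion Processes and Their Sample Paths*. Berlin: Springer.

[17] Kachaiev, O. (2026). A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

[18] Karatzas, I. and Shreve, S.E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. New York: Springer.

[19] León, C.A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **14** 958–970.

[20] Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* **8** 849–867.

[21] Löcherbach, E., Loukianova, D. and Loukianov, O. (2011). Penalized nonparametric drift estimation for a continuously observed one-dimensional diffusion process. *ESAIM Probab. Statist.* **15** 197–216.

[22] Pardoux, E. and Veretennikov, A.Yu. (2001). On the Poisson equation and diffusion approximation. I. *Ann. Probab.* **29** 1061–1085.

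[23] Roberts, G.O. and Rosenthal, J.S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2** 13–25.

[24] Veretennikov, A.Yu. (1987). Bounds for the mixing rate in the theory of stochastic equations. *Theory Probab. Appl.* **32** 273–281.
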